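# A short proof of the limiting null distribution of the graph-based rank test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Chen (2023) showed that their graph-based rank statistic for the two-sample problem converges to the $\chi^2_2$ distribution under the permutation null distribution. Their proof passes to independent labels, carries out a long covariance analysis, and then conditions on the sample sizes. We give a short, self-contained proof that works with the permutation distribution directly. It rests on one exact identity, obtained by moving a single observation from either sample to the other, and on one second-moment bound. The proof applies to every symmetric weight matrix with zero diagonal, uses only three of the six original conditions, and yields a rate of convergence.

**Keywords:** Graph-based ranks; permutation null distribution; quadratic forms; Stein's method

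## 1. Introduction

### 1.1 Limit theorems under the permutation null distribution

Graph-based two-sample tests compare the total weights of the edges within each sample. Given the pooled data, these totals are quadratic polynomials in the sample labels, and the labels are dependent because the sample sizes are fixed. Several methods have been used to prove asymptotic normality in this situation.

- *The method of moments* goes back to Daniels (1944) and Pham et al. (1989). For edge-count tests, Zhu and Chen (2021) found that it leads to stronger conditions than the next method.
- *Conditioning on the sample sizes* is used by Zhu and Chen (2021) for unweighted graphs and by Zhou and Chen (2023) for ranks. One first proves a trivariate limit theorem for independent labels by Stein's method for local dependence. For ranks, this takes eight moment inequalities and twelve limit relations. One then conditions on an event of vanishing probability, which needs a further smoothness argument that Zhou and Chen only sketch.
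- *Coupling with independent labels* (Hájek, 1960) reduces the problem to a limit theorem for quadratic forms such as that of de Jong (1987). Lu et al. (2023) treat linear and quadratic terms jointly in this way for randomized experiments. This is the shortest alternative we know of, but it needs both a coupling estimate and the theorem for independent variables. For unweighted graphs with independent labels, Athreya et al. (2026) characterize the normality of a single edge count.
- *Stein's method for doubly indexed permutation statistics* (Barbour and Eagleson, 1986; Zhao et al., 1997; Liu et al., 2026) treats more general statistics under other conditions on the weights. The usual exchangeable pair swaps two labels, and its conditional variance has many terms.

Our proof changes one label at a time, in both directions. It needs no independent model, no conditioning step, no enumeration of subgraphs, and no previously known central limit theorem.

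Several ingredients are borrowed. Dey and Terlov (2023) prove conditional limit theorems using moves that change the conditioning variable by one, and this is the closest earlier idea. The sum $\sum_i u_iv_i$ in Appendix E is familiar from Stein's method for independent variables (Chatterjee, 2008; Nourdin et al., 2010). The centering in Section 2 is the U-centering of Székely and Rizzo (2014), the spectral condition is that of de Jong (1987), and the differential equation for the characteristic function follows Tikhomirov (1980). Our contribution is the identity (E.2) and the short proof it permits.

We first separate the statistic into a linear and a quadratic part (Section 2), then state the limit theorem and the results behind it (Section 3). Section 4 discusses the rate of convergence. All proofs are in the appendices.

## 2. The test statistic on graph-based ranks

### 2.1 Setting and notation

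Consider two samples of sizes $m,n\ge2$, and put $N=m+n$, $p=m/N$ and $q=n/N$. Let $R$ be a real symmetric $N\times N$ matrix with zero diagonal. The symmetrized graph-induced rank and overall rank matrices of Zhou and Chen (2023) are of this form, and we use no other property of them.

Under the permutation null distribution, $R$ is fixed and the label vector $g\in\{0,1\}^N$ is uniform among the vectors with exactly $m$ ones. The within-sample rank sums are
$$U_x=g^{\mathsf T}Rg,\qquad U_y=(\mathbf 1-g)^{\mathsf T}R(\mathbf 1-g).$$
Writing $\mu_x,\mu_y$ for their means and $\Sigma$ for their covariance matrix, the test statistic is
$$T_R=(U_x-\mu_x,\,U_y-\mu_y)\,\Sigma^{-1}(U_x-\mu_x,\,U_y-\mu_y)^{\mathsf T}.$$
Let $Z_w$ and $Z_{\rm diff}$ be the standardizations, to mean zero and variance one, of
$$U_w=\frac{n-1}{N-2}U_x+\frac{m-1}{N-2}U_y\qquad\text{and}\qquad U_{\rm diff}=U_x-U_y.$$

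We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. Define
$$\bar R_{i\cdot}=\frac{1}{N-1}\sum_jR_{ij},\qquad r_0=\frac1N\sum_i\bar R_{i\cdot},\qquad r_1^2=\frac1N\sum_i\bar R_{i\cdot}^2,\qquad r_d^2=\frac{\|R\|_F^2}{N(N-1)}.$$
Put $V_r=r_1^2-r_0^2$ and $a_i=\bar R_{i\cdot}-r_0$. (Zhou and Chen write $\widetilde R_{i\cdot}$ for $a_i$.) Then $a^{\mathsf T}\mathbf 1=0$ and $\|a\|^2=NV_r$.

### 2.2 Linear and quadratic parts

Let $\kappa=2(N-1)/(N-2)$, and define the symmetric matrix $A$ by
$$A_{ii}=0,\qquad A_{ij}=R_{ij}-r_0-\tfrac\kappa2(a_i+a_j)\quad(i\ne j).$$

**Lemma 1.** *We have $A\mathbf 1=0$, $\|R-A\|_F\le2\|R\|_{\rm op}$, and*
$$U_x-\mu_x=g^{\mathsf T}Ag+(m-1)\kappa\,a^{\mathsf T}g,\qquad U_y-\mu_y=g^{\mathsf T}Ag-(n-1)\kappa\,a^{\mathsf T}g.\tag{2.1}$$
*In particular, $U_w-\mathbb EU_w=g^{\mathsf T}Ag$ and $U_{\rm diff}-\mathbb EU_{\rm diff}=2(N-1)a^{\mathsf T}g$.*

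Appendix A contains the proof.

## 3. Asymptotic properties

We write $\alpha_N\prec\beta_N$ for $\alpha_N/\beta_N\to0$, and $\alpha_N\precsim\beta_N$ when this ratio is bounded. In the *usual limit regime*, $N\to\infty$ and $m/N$ tends to a limit in $(0,1)$. Theorem 4 of Zhou and Chen (2023) assumes the following conditions.

1. $r_1\prec r_d$.
2. $\sum_i\big(\sum_jR_{ij}^2\big)^2\precsim N^3r_d^4$.
3. $\sum_i|a_i|^3\prec(NV_r)^{3/2}$, which includes $V_r>0$.
4. $\sum_ia_i^3\prec Nr_dV_r$.
5. $\big|\sum_i\sum_{j\ne s}R_{ij}R_{is}a_ja_s\big|\prec N^3r_d^2V_r$.
6. $\sum_{i,j}\sum_{s,l\notin\{i,j\}}R_{ij}R_{js}R_{sl}R_{li}\prec N^4r_d^4$.

We prove their conclusion without assuming Conditions (1), (4) or (5).

**Theorem 2 (Limiting null distribution).** *Let $R$ be real and symmetric with zero diagonal. In the usual limit regime, suppose that Conditions (2), (3) and (6) hold. Then $\Sigma$ is invertible for large $N$, and under the permutation null distribution*
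$$(Z_w,Z_{\rm diff})^{\mathsf T}\xrightarrow{\mathcal D}N_2(\mathbf 0_2,\mathbf I_2)\qquad\text{and}\qquad T_R\xrightarrow{\mathcal D}\chi^2_2.$$

Appendix B derives Theorem 2 from Lemma 1 and the three results below. The first is the only place where Conditions (2) and (6) enter.

**Lemma 3.** *Conditions (2) and (6) imply $\|R\|_{\rm op}\prec\|R\|_F$.*

The second supplies every moment bound that we need.

**Lemma 4.** *Let $x=g-p\mathbf 1$. For every $c\in\mathbb R^N$ and $M\in\mathbb R^{N\times N}$,*
$$\|c^{\mathsf T}x\|_{L^2}\le\|c\|,\qquad\|x^{\mathsf T}Mx-pq\operatorname{tr}M\|_{L^2}\le5\|M\|_F,\qquad\mathbb E|c^{\mathsf T}x|^3\le15\|c\|^3.$$

The third says that a centered quadratic polynomial in the labels nearly satisfies Stein's characterization of the normal distribution.

**Theorem 5.** *Let $B$ be real and symmetric with zero diagonal and $B\mathbf 1=0$, and let $b\in\mathbb R^N$ satisfy $b^{\mathsf T}\mathbf 1=0$. Suppose that $\|B\|_F$, $\|b\|$ and $1/(pq)$ are at most $K$. Put*
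$$W=b^{\mathsf T}g+\tfrac12g^{\mathsf T}Bg,\qquad\sigma^2=pq\|b\|^2+\tfrac12p^2q^2\|B\|_F^2,\qquad\delta=\|B\|_{\rm op}+\sum_i|b_i|^3+N^{-1/2}.$$
*If $f:\mathbb R\to\mathbb C$ is differentiable, $|f(0)|\le1$, $|f'|\le1$ and $f'$ is $1$-Lipschitz, then*
$$\big|\mathbb E\{Wf(W)\}-\sigma^2\,\mathbb Ef'(W)\big|\le C_K\,\delta,$$
*where $C_K$ depends only on $K$.*

These three results are proved in Appendices C, D and E.

**Remark 6.** Moving an observation out of the first sample produces a sum over the indices with $g_i=1$. Moving one into it produces the same sum over the indices with $g_i=0$. Each sum is cubic in $g$, but their total is quadratic, so Lemma 4 controls it. This is why the proof uses both directions.

## 4. Discussion and conclusion

### 4.1 Rate of convergence

Let $\varepsilon_N=\|R\|_{\rm op}/\|R\|_F+\sum_i|a_i|^3/\|a\|^3+N^{-1/2}$. In the setting of Theorem 2, for every unit vector $(s_1,s_2)$, the Wasserstein distance between $s_1Z_w+s_2Z_{\rm diff}$ and $Z\sim N(0,1)$ is $O(\varepsilon_N)$.

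To see this, let $\psi$ be $1$-Lipschitz. The equation $f'(w)-wf(w)=\psi(w)-\mathbb E\psi(Z)$ has a solution with $|f|\le2$, $|f'|\le1$ and $f'$ $2$-Lipschitz (Chen et al., 2011, Lemma 2.4). Applying Theorem 5 to $f/2$ gives the bound for the variable $s_1Q+s_2L$ of Appendix B. That appendix also shows that $Q$ and $L$ have variances $1+O(\varepsilon_N)$, so they differ from $Z_w$ and $Z_{\rm diff}$ by $O(\varepsilon_N)$ in $L^1$.

### 4.2 Conclusion

The $\chi^2_2$ limit needs only Condition (3) and $\|R\|_{\rm op}\prec\|R\|_F$. The signs and the scale of the weights play no role. Theorem 2 therefore also contains the extension to general weights in Section 7.2 of Zhou and Chen (2023), without the extra assumptions made there on the entries of $R$.

## References

- S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar and E. S. Roy (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.
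- A. D. Barbour and G. K. Eagleson (1986). Random association of symmetric arrays. *Stochastic Analysis and Applications* 4.
- S. Chatterjee (2008). A new method of normal approximation. *Annals of Probability* 36.
- L. H. Y. Chen, L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.
- H. E. Daniels (1944). The relation between measures of correlation in the universe of sample permutations. *Biometrika* 33.
- P. de Jong (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75.
- P. S. Dey and G. Terlov (2023). Stein's method for conditional central limit theorem. *Annals of Probability* 51. arXiv:2109.09274.
- J. Hájek (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5.
- S.-H. Liu, Q.-M. Shao and J.-Y. Xu (2026). Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.
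- X. Lu, F. Yang and Y. Wang (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
- I. Nourdin, G. Peccati and G. Reinert (2010). Stein's method and stochastic analysis of Rademacher functionals. *Electronic Journal of Probability* 15.
- D. T. Pham, J. Möcks and L. Sroka (1989). Asymptotic normality of double-indexed linear permutation statistics. *Annals of the Institute of Statistical Mathematics* 41.
- G. J. Székely and M. L. Rizzo (2014). Partial distance correlation with methods for dissimilarities. *Annals of Statistics* 42.
- A. N. Tikhomirov (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* 25.
- L. Zhao, Z. Bai, C.-C. Chao and W.-Q. Liang (1997). Error bound in a central limit theorem of double-indexed permutation statistics. *Annals of Statistics* 25.
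- D. Zhou and H. Chen (2023). A new ranking scheme for modern data and its application to two-sample hypothesis testing. *Conference on Learning Theory*. arXiv:2112.12948.
- Y. Zhu and H. Chen (2021). Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.

## Appendix A. Proof of Lemma 1

Since $\sum_{j\ne i}(a_i+a_j)=(N-2)a_i$, row $i$ of $A$ sums to $(N-1)a_i-\frac\kappa2(N-2)a_i=0$. Hence $(\mathbf 1-g)^{\mathsf T}A(\mathbf 1-g)=g^{\mathsf T}Ag$.

Summing $R_{ij}=A_{ij}+r_0+\frac\kappa2(a_i+a_j)$ over the ordered pairs $i\ne j$ within each sample gives (2.1), with $m(m-1)r_0$ and $n(n-1)r_0$ in place of $\mu_x$ and $\mu_y$. These constants are the means, because exchangeability of the labels gives $\mathbb E\,a^{\mathsf T}g=\mathbb E\,g^{\mathsf T}Ag=0$. The formulas for $U_w$ and $U_{\rm diff}$ follow from (2.1).

Finally, $\sum_{i\ne j}(a_i+a_j)^2=2(N-2)NV_r$, $\kappa\le3$ and $N\ge4$, so
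$$\|R-A\|_F^2=N(N-1)(r_0^2+\kappa V_r)\le3N(N-1)r_1^2=\frac{3\|R\mathbf 1\|^2}{N-1}\le4\|R\|_{\rm op}^2.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

By Lemma 1, $\|A\|_{\rm op}\le3\|R\|_{\rm op}$ and $\|A\|_F\ge\|R\|_F-2\|R\|_{\rm op}$. Lemma 3 then gives $A\ne0$ for large $N$ and $\|A\|_{\rm op}\prec\|A\|_F$. Define the mean-zero variables
$$Q=\frac{g^{\mathsf T}Ag}{\sqrt2\,pq\,\|A\|_F},\qquad L=\frac{a^{\mathsf T}g}{\sqrt{pq}\,\|a\|}.$$
Fix $s_1,s_2\in\mathbb R$. Theorem 5 applies to $W=s_1Q+s_2L$, with
$$B=\frac{\sqrt2\,s_1A}{pq\,\|A\|_F},\qquad b=\frac{s_2a}{\sqrt{pq}\,\|a\|},\qquad\sigma^2=s_1^2+s_2^2,$$
and with $K$ independent of $N$. Condition (3) and $\|A\|_{\rm op}\prec\|A\|_F$ give $\delta\to0$.

Let $\varphi(t)=\mathbb Ee^{\mathrm itW}$. Taking $f(w)=e^{\mathrm itw}$ gives $\varphi'(t)=-\sigma^2t\varphi(t)+O(\delta)$, uniformly in $t\in[0,1]$. Thus $e^{\sigma^2t^2/2}\varphi(t)$ has derivative $O(\delta)$ on $[0,1]$, and $\varphi(1)\to e^{-\sigma^2/2}$. As $s_1,s_2$ are arbitrary, Lévy's continuity theorem gives $(Q,L)^{\mathsf T}\xrightarrow{\mathcal D}N_2(\mathbf 0_2,\mathbf I_2)$.

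Taking $f(w)=w$ gives $\mathbb EW^2=s_1^2+s_2^2+O(\delta)$, so the covariance matrix $\Lambda$ of $(Q,L)$ tends to $\mathbf I_2$. By Lemma 1,
$$Z_w=Q/\sqrt{\Lambda_{11}},\qquad Z_{\rm diff}=L/\sqrt{\Lambda_{22}}.$$
By (2.1), $(U_x-\mu_x,U_y-\mu_y)$ is an invertible linear image of $(Q,L)$. Hence $\Sigma$ is invertible for large $N$, and $T_R=(Q,L)\Lambda^{-1}(Q,L)^{\mathsf T}$. Both limits follow from Slutsky's theorem. $\blacksquare$

## Appendix C. Proof of Lemma 3

Split the sum $\operatorname{tr}R^4=\sum_{i,j,s,l}R_{ij}R_{js}R_{sl}R_{li}$ according to whether $s=i$ or $l=j$. As the diagonal of $R$ vanishes,
$$\|R\|_{\rm op}^4\le\operatorname{tr}R^4=\sum_{i,j}\sum_{s,l\notin\{i,j\}}R_{ij}R_{js}R_{sl}R_{li}+2\sum_i\Big(\sum_jR_{ij}^2\Big)^2-\sum_{i,j}R_{ij}^4.$$
By Conditions (6) and (2), this is $o(N^4r_d^4)=o(\|R\|_F^4)$. $\blacksquare$

## Appendix D. Proof of Lemma 4

Suppose that real random variables $\xi_\alpha$ satisfy $\sum_\beta|\mathbb E\xi_\alpha\xi_\beta|\le D$ for every $\alpha$. Then $|c_\alpha c_\beta|\le(c_\alpha^2+c_\beta^2)/2$ gives
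$$\mathbb E\Big(\sum_\alpha c_\alpha\xi_\alpha\Big)^2\le D\sum_\alpha c_\alpha^2.\tag{D.1}$$

The $x_i$ are exchangeable, with $|x_i|\le1$ and $\sum_ix_i=0$. Multiply the last equation by $x_1$, by $x_1^2x_2$ and by $x_1x_2x_3$, and take expectations. This gives
$$|\mathbb Ex_1x_2|=\frac{pq}{N-1},\qquad|\mathbb Ex_1^2x_2x_3|\le\frac2{N-2},\qquad|\mathbb Ex_1x_2x_3x_4|\le\frac6{(N-2)(N-3)}.$$
So (D.1) holds for the variables $x_i$ with $D=2pq\le1$, which proves the first bound.

An ordered pair of distinct indices shares two indices with $2$ such pairs, one index with $4(N-2)$ pairs, and none with $(N-2)(N-3)$ pairs. So (D.1) holds for the variables $x_ix_j$, $i\ne j$, with $D=2+8+6=16$. Since $x_i^2=pq+(q-p)x_i$,
$$x^{\mathsf T}Mx-pq\operatorname{tr}M=\sum_{i\ne j}M_{ij}x_ix_j+(q-p)\sum_iM_{ii}x_i.$$
The two terms have $L^2$ norms at most $4\|M\|_F$ and $\|M\|_F$, which proves the second bound.

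Taking $M=cc^{\mathsf T}$ gives $\mathbb E(c^{\mathsf T}x)^4\le36\|c\|^4$. The third bound follows by Jensen's inequality. $\blacksquare$

## Appendix E. Proof of Theorem 5

Throughout, implied constants depend only on $K$, and $F(w)=wf(w)$.

**An exact identity.** Regard $W$, $u=b+\frac12Bg$ and $v=b+Bg$ as functions on all of $\{0,1\}^N$. Because $B_{ii}=0$, the coordinates $u_i$ and $v_i$ do not depend on $g_i$, and switching $g_i$ from $0$ to $1$ adds $v_i$ to $W$. Because $g^{\mathsf T}u=W$ and $\mathbf 1^{\mathsf T}u=0$, every $g\in\{0,1\}^N$ satisfies
$$\sum_{i:\,g_i=1}u_i=W,\qquad\sum_{i:\,g_i=0}u_i=-W.\tag{E.1}$$

Given the random label vector $g$, choose $I$ uniformly among its $m$ ones and $J$ uniformly among its $n$ zeros. Let $g^-$ and $g^+$ be obtained by switching coordinate $I$ and coordinate $J$, respectively. The values of $W$ at these vectors are $W^-=W-v_I$ and $W^+=W+v_J$.

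All possible pairs $(g^-,I)$ are equally likely, so given $g^-$ the index $I$ is uniform among the $n+1$ zeros of $g^-$. Likewise, given $g^+$ the index $J$ is uniform among the $m+1$ ones of $g^+$. Since $u_I$ and $u_J$ are unchanged by their own switches, (E.1) gives
$$\mathbb E(u_I\mid g)=\frac Wm,\quad\mathbb E(u_I\mid g^-)=-\frac{W^-}{n+1},\quad\mathbb E(u_J\mid g)=-\frac Wn,\quad\mathbb E(u_J\mid g^+)=\frac{W^+}{m+1}.$$
Therefore
$$\begin{aligned}&m\,\mathbb E\big[u_I\{f(W)-f(W^-)\}\big]+n\,\mathbb E\big[u_J\{f(W^+)-f(W)\}\big]\\&\qquad=2\,\mathbb EF(W)+\frac m{n+1}\,\mathbb EF(W^-)+\frac n{m+1}\,\mathbb EF(W^+).\end{aligned}\tag{E.2}$$

To estimate the two sides, note that $Bg=Bx$ and $W=b^{\mathsf T}x+\frac12x^{\mathsf T}Bx$, where $x=g-p\mathbf 1$.

**The right side.** Lemma 4 gives $\mathbb EW^2=O(1)$ and $\mathbb E\|v\|^2=O(1)$. Hence
$$\mathbb Ev_I^2+\mathbb Ev_J^2\le\frac{\mathbb E\|v\|^2}{\min(m,n)}=O(N^{-1}).$$
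The assumptions on $f$ give $|F(w)|\le|w|+w^2$ and $|F(w+d)-F(w)|\le|d|(1+2|w|+|d|)$. So $\mathbb EF(W)=O(1)$ and, by the Cauchy–Schwarz inequality, $\mathbb EF(W^\pm)=\mathbb EF(W)+O(N^{-1/2})$. Since $2+m/n+n/m=1/(pq)$, the right side of (E.2) equals
$$\frac{\mathbb EF(W)}{pq}+O(N^{-1/2}).\tag{E.3}$$

**The left side.** Averaging over $I$ and $J$ produces exactly one term for each index $i$. By Taylor's theorem, the left side of (E.2) differs from $\mathbb E\{f'(W)\sum_iu_iv_i\}$ by at most $\frac12\sum_i\mathbb E|u_i|v_i^2$.

Let $B_i$ be row $i$ of $B$, so that $\|B_i\|\le\|B\|_{\rm op}$. Both $|u_i|$ and $|v_i|$ are at most $|b_i|+|B_ix|$. By Lemma 4,
$$\sum_i\mathbb E|u_i|v_i^2\le4\sum_i|b_i|^3+60\sum_i\|B_i\|^3\le4\sum_i|b_i|^3+60\|B\|_{\rm op}\|B\|_F^2=O(\delta).$$
Moreover,
$$\sum_iu_iv_i=\|b\|^2+\tfrac32(Bb)^{\mathsf T}x+\tfrac12x^{\mathsf T}B^2x.$$
By Lemma 4 again, the $L^2$ distance from this sum to the constant $\|b\|^2+\frac12pq\|B\|_F^2=\sigma^2/(pq)$ is at most
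$$\tfrac32\|Bb\|+\tfrac52\|B^2\|_F\le4K\|B\|_{\rm op}.$$
As $|f'|\le1$, the left side of (E.2) equals
$$\frac{\sigma^2\,\mathbb Ef'(W)}{pq}+O(\delta).\tag{E.4}$$
Equating (E.3) and (E.4) proves the theorem. $\blacksquare$
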